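# Fill-in over the Stiefel Manifold: Compressed Modes Can Be Dense

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compressed modes problem adds an $\ell_1$ penalty to the energy of $r$ orthonormal vectors, with the aim of keeping their supports bounded as the system grows. We prove that this aim can fail for discrete Schrödinger operators in every dimension $d\ge2$. For each penalty weight $0<\mu<2$ we give a periodic potential for which every global minimizer has $\Omega(r^2)$ nonzero entries, a fixed fraction of the whole matrix. The tails of the modes decay exponentially and no faster. The cause is general: at weakly overlapping stationary points, on any mesh, orthogonality creates new entries by the fill-in rule of sparse Cholesky factorization. Even for a lattice of identical deep wells, the number of nonzeros jumps at $\mu=2$ from $r$ to $\Omega(r\log r)$ if $d=2$, and to $\Omega(r^{2-2/d})$ if $d\ge3$. The proofs rest on a global error bound whose constant does not depend on the size of the problem.

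## 1 Introduction

This paper studies the solutions of the problem

$$
\min_{X\in\mathbb R^{n\times r}}\ F(X):=\operatorname{tr}(X^\top HX)+\mu\|X\|_1\qquad\text{s.t.}\quad X^\top X=I_r, \tag{1.1}
$$

where $H$ is symmetric, $\mu>0$, and $\|X\|_1$ is the sum of the absolute values of the entries. When $H$ is a discrete Schrödinger operator, (1.1) is the compressed modes (CM) problem. When $-H$ is a covariance matrix, it is the sparse PCA problem.

Ozoliņš et al. [12] introduced compressed modes as compactly supported substitutes for eigenfunctions. They proposed them for algorithms whose cost grows linearly with the size of the system. Barekat et al. [4] proposed a variant, also intended to have compact support, in which the modes are translates of one function. Barekat [2] proved consistency results. The support was studied by Barekat, Caflisch and Osher [3] and by Siegel and Tekin [16]. These works treat the continuous problem. To our knowledge, none of them bounds the supports of overlapping modes uniformly in their number.

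The discrete problem (1.1) has become a standard application of nonsmooth manifold optimization. Chen et al. [6] solve it by the proximal gradient method ManPG, and Wang and Yang [17] by the proximal quasi-Newton method ManPQN. Newton-type methods are given in [5, 11, 15]. In the method of Huang and Si [11], the size of the Newton system is the number of nonzero entries.

The experiments in [17, Table 2] suggest that the support of a mode hardly depends on $r$. The fraction of zeros found by ManPG moves only from $0.87$ to $0.84$ as $r$ goes from $1$ to $8$. Wang and Yang also point out that their inner solver, whose unknown is an $r\times r$ multiplier, is too expensive for large $n$ and $r$. Bounded supports would give a solution with $O(r)$ nonzeros, and one could then hope for a sparse multiplier too. So we ask whether solutions of (1.1) have $O(r)$ nonzeros when the system grows with the potential, $\mu$ and $r/n$ fixed.

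We show that the answer is no. Our contributions are the following.

1. For every $d\ge2$ and $\mu\in(0,2)$, there is a periodic potential for which every global minimizer has at least $r^2/72$ nonzeros. Every Lagrange multiplier has $\Omega(r^2)$ entries of modulus at least $\mu/2$ (Theorem 5.1).
2. A lattice of identical deep wells already gives unbounded supports as soon as $\mu<2$. This remains true for translates of one function, and every uniform bound on the supports costs a positive amount per mode (Theorem 5.2).
3. We identify the mechanism for general potentials and meshes. Weakly overlapping stationary points have a sign pattern that rules out cancellation and forces fill-in (Theorem 4.1).
4. For deep wells on any graph of bounded degree, we prove an error bound on the entire Stiefel manifold. It shows that all global minimizers have this sign pattern and are exponentially localized, uniformly in $n$ and $r$ (Theorem 4.2).

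The combinatorial ideas come from sparse elimination, namely the fill paths of Rose, Tarjan and Lueker [14] and the bounds for grids in [8, 10]. The new point is that minimizers of (1.1) are forced to perform such an elimination. This differs from the topological obstructions to compactly supported Wannier functions [13]. In our examples the minimizers are close to coordinate vectors.

Section 2 fixes the notation. Section 3 derives the consequences of the sign pattern, and Section 4 establishes that pattern for solutions of (1.1). Section 5 proves the lower bounds on lattices. The last section states what remains open.

## 2 Notations and Preliminaries

The rows of $X$ are indexed by a set $\Omega$ of $n$ *sites*. The columns are indexed by a subset $W\subset\Omega$ of $r$ *centers*. The letters $i,j,k,u$ denote centers, $X_j$ is column $j$, and $a_j:=X_{jj}$ is its *peak*. Let $E$ be the matrix with $E_{xj}=1$ for $x=j$ and $E_{xj}=0$ otherwise. We write $\mathcal M$ for the feasible set of (1.1) and $F^*$ for the optimal value. Both $F$ and $\mathcal M$ are invariant under permutations and sign changes of the columns.

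We write $\operatorname{nnz}(X)$ for the number of nonzero entries, $\|X\|_{\max}$ for the largest absolute entry, and $\|X\|_{\rm row}$ for the largest absolute row sum. Then

$$
\|PQ\|_{\max}\le\|P\|_{\rm row}\|Q\|_{\max},\qquad \|P^\top Q\|_1\le\|P\|_{\rm row}\|Q\|_1. \tag{2.1}
$$

Also $t_+:=\max\{t,0\}$ and $t_-:=\max\{-t,0\}$.

The normal space of $\mathcal M$ at $X$ consists of the matrices $X\Lambda$ with $\Lambda$ symmetric [1]. Stationarity therefore takes the following form.

**Definition 2.1** (Stationary point [6, 17]). A point $X\in\mathcal M$ is *stationary* if

$$
2HX+\mu\Xi=X\Lambda \tag{2.2}
$$

for a symmetric *multiplier* $\Lambda$ and a matrix $\Xi$ with $\|\Xi\|_{\max}\le1$ and $\Xi_{xj}=\operatorname{sign}X_{xj}$ whenever $X_{xj}\ne0$.

Every local minimizer is stationary.

Our digraphs have no loops but may contain opposite arcs. Two vertices are *adjacent* if an arc joins them in either direction. Paths, cliques and components refer to this adjacency.

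**Definition 2.2** (Closed digraph; cf. [9]). A digraph is *closed* if any two distinct out-neighbors of a vertex are adjacent.

This is the defining property of the 1-perfect orientations in [9]. It passes to induced subdigraphs.

## 3 Fill-in over the Stiefel Manifold

In this section we study one sign pattern on $\mathcal M$. No optimality is used yet.

### 3.1 The Orthogonality Identity

**Definition 3.1** (M-frame). A matrix $X\in\mathcal M$ is an *M-frame* if

$$
X_{jj}>0,\qquad X_{ij}\le0\quad(i,j\in W,\ i\ne j),\qquad X_{xj}\ge0\quad(x\notin W).
$$

For distinct centers we put $m_{ij}:=|X_{ij}|+|X_{ji}|$, and we set $m_{ii}:=0$. The *fill digraph* of $X$ has vertex set $W$ and an arc $i\to j$ whenever $i\ne j$ and $X_{ij}\neq0$.

For an M-frame, the equation $X_i^\top X_j=0$ reads

$$
a_i|X_{ij}|+a_j|X_{ji}|=\sum_{x\notin W}X_{xi}X_{xj}+\sum_{k\in W\setminus\{i,j\}}|X_{ki}||X_{kj}|. \tag{3.1}
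$$

All terms are nonnegative and $a_i,a_j\le1$. Hence

$$
m_{ij}\ge|X_{xi}||X_{xj}|\qquad\text{for every site }x\ne i,j. \tag{3.2}
$$

Thus columns that overlap are adjacent in the fill digraph, and this digraph is closed. Closedness is the fill-in rule of Gaussian elimination, except that the digraph need not be acyclic.

### 3.2 Paths and Separators

The first lemma is a quantitative form of the fill path argument of [14].

**Lemma 3.1.** *Let $X$ be an M-frame and $U\subset W$. Let $i,j\in W\setminus U$ be distinct, with $X_{iu}=X_{ju}=0$ for all $u\in U$. If $i=u_0,u_1,\dots,u_\ell=j$ are distinct and $u_1,\dots,u_{\ell-1}\in U$, then*

$$
\frac{m_{ij}}4\ \ge\ \prod_{t=1}^{\ell}\frac{m_{u_{t-1}u_t}}4 .
$$

*Proof.* We use induction on $\ell$. The case $\ell=1$ is trivial. For $\ell\ge2$, take the largest $t\in\{1,\dots,\ell-1\}$ with $|X_{u_tu_{t-1}}|\ge m_{u_{t-1}u_t}/2$. Such an index exists because $X_{u_0u_1}=0$.

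We also have $|X_{u_tu_{t+1}}|\ge m_{u_tu_{t+1}}/2$. This follows from maximality if $t<\ell-1$, and from $X_{u_\ell u_{\ell-1}}=0$ if $t=\ell-1$. By (3.2),

$$
m_{u_{t-1}u_{t+1}}\ge \tfrac14\, m_{u_{t-1}u_t}\,m_{u_tu_{t+1}} .
$$

So deleting $u_t$ does not decrease the product, and the induction hypothesis applies. ∎

A *balanced separator* of a graph with $v$ vertices is a vertex set whose removal leaves components with at most $v/2$ vertices. The next lemma is a variant of known facts on 1-perfectly orientable graphs [7, 9]. We include a direct proof.

**Lemma 3.2.** *Let $s\ge1$ be an integer. If a closed digraph has $h$ vertices of in-degree at least $s$, then it has a balanced separator with at most $h+7s$ vertices.*

*Proof.* Call a set *large* if it contains more than half of all vertices. Delete the $h$ vertices and call the remaining digraph $\Gamma$. A clique of $\Gamma$ with $c$ vertices satisfies $c(c-1)/2\le c(s-1)$, so $c<2s$. A vertex forms a clique with its out-neighbors, so it has fewer than $3s-1$ neighbors. Write $\mathcal N[P]$ for a set $P$ together with its neighbors in $\Gamma$.

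We may assume that $\Gamma$ has a large component. List its vertices $v_1,v_2,\dots$ so that each $P_t=\{v_1,\dots,v_t\}$ is connected. Take the first $t$ for which $\Gamma-\mathcal N[P_t]$ has no large component. If $t=1$, it suffices to remove $\mathcal N[v_1]$.

Otherwise let $P=P_{t-1}$, let $R$ be the large component of $\Gamma-\mathcal N[P]$, and put $S=\mathcal N[R]\setminus R$. After we remove $S\cup\mathcal N[v_t]$, each component either avoids $R$ or lies in $R\setminus\mathcal N[P_t]$. In both cases it is not large. It remains to show that $S$ is a union of two cliques, which gives $|S|<4s$.

Every vertex of $S$ has neighbors in both $P$ and $R$, and no arc joins $P$ and $R$. Let $z,z'\in S$ be distinct and nonadjacent. Shortest paths between them through $P$ and through $R$ form an induced cycle of length at least four. By closedness, each vertex has at most one out-neighbor on this cycle, so the cycle is directed. Hence one of $z,z'$ has an out-neighbor in $P$ and the other has one in $R$.

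No vertex has out-neighbors in both $P$ and $R$. So the vertices of $S$ with an out-neighbor in $P$ form a clique, and so do the other vertices of $S$. ∎

We also need a standard estimate for the grid $\{1,\dots,\ell\}^d$. Join each ordered pair of points by the path that corrects the coordinates in order. A point lies on at most $d\ell^{d+1}$ of these $\ell^{2d}$ paths, and a balanced separator meets at least half of them. So it has at least $\ell^{d-1}/(2d)$ points. Lemma 3.2 now gives the following.

**Corollary 3.1.** *Consider a closed digraph on $\{1,\dots,\ell\}^d$ in which grid neighbors are adjacent. If $\ell^{d-1}\ge28ds$, then at least $\ell^{d-1}/(4d)$ vertices have in-degree at least $s$.*

## 4 Structure Analysis of the Solutions

We now show that solutions of (1.1) are M-frames. We treat first stationary points of general discrete Schrödinger operators, and then global minimizers for deep wells.

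### 4.1 Stationary Points

The following assumption describes disjoint nonnegative bumps, each with a single highest site. Their shapes and widths are not otherwise restricted.

**Assumption 4.1.** There are constants $L>0$, $\gamma\in(0,1]$ and a matrix $\Phi\in[0,1]^{\Omega\times W}$ such that:

1. $H_{xx}\ge0\ge H_{xz}$ for $x\ne z$, $\ \sum_{z\ne x}|H_{xz}|\le L$ for all $x$, and $H_{jj}\le L$ for $j\in W$;
2. each row of $\Phi$ has at most one nonzero entry, and $\Phi_{jj}\ge\Phi_{xj}+\gamma$ for all $x\ne j$;
3. $(H\Phi)_{ij}=0$ for distinct $i,j\in W$.

The last condition says that no bump touches the center of another. We measure the interaction at the centers by

$$
\eta(X):=\max_{i\in W}\sum_{k\ne i}|X_{ik}|+\max_{i,j\in W,\ i\ne j}|(HX)_{ij}|.
$$

**Theorem 4.1.** *Suppose Assumption 4.1 holds. There are $\delta_0,C_0>0$, depending only on $L,\gamma,\mu$, such that every stationary point with $\|X-\Phi\|_{\rm row}\le\delta_0$ has the following properties.*

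1. *$X$ is an M-frame.*
2. *If $X_{ij}\ne0$ for distinct centers $i,j$, then $a_j\le a_i+C_0\eta(X)$, and every multiplier satisfies $\Lambda_{ij}\le-\mu/2$.*

*Proof.* Let $\delta=\|X-\Phi\|_{\rm row}<\gamma/2$ and $\eta=\eta(X)$. Then $\eta\le(1+2L)\delta$. In this proof the constants in $O(\cdot)$ depend only on $L,\gamma,\mu$.

Let $A$ consist of the rows of $X$ indexed by $W$. The same rows of $\Phi$ form a diagonal matrix with diagonal entries at least $\gamma$, so $\|A^{-1}\|_{\rm row}\le2/\gamma$. These rows of (2.2) give $\|\Lambda\|_{\max}\le2(4L+\mu)/\gamma$. Entry $(i,j)$ of (2.2) then gives

$$
a_i\Lambda_{ij}=\mu\Xi_{ij}+O(\eta)\qquad(i,j\in W,\ i\ne j). \tag{4.1}
$$

Suppose that $X_{xj}<0$ for some $x\notin W$. Then $\Xi_{xj}=-1$ and $\Phi_{xj}\le\delta$. All entries of $X$ are at least $-\delta$, so the signs of $H$ give $(HX)_{xj}\le L\delta$. By (2.2),

$$
(\Phi\Lambda)_{xj}\le-\mu+O(\delta). \tag{4.2}
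$$

If row $x$ of $\Phi$ vanishes outside column $j$, the left side is $O(\delta)$. Otherwise it equals $\Phi_{xk}\Lambda_{kj}$ for one $k\ne j$. By (4.1) and $\Phi_{xk}\le(1-\gamma)\Phi_{kk}$, it is then at least $-\mu(1-\gamma)-O(\delta)$. Both cases contradict (4.2) for small $\delta$. Hence $X_{xj}\ge0$ for $x\notin W$.

Next suppose that $X_{ij}>0$ for distinct centers. By (4.1), $\Lambda_{ji}=\Lambda_{ij}>0$. Applying (4.1) to $(j,i)$ shows that $X_{ji}\ge0$. Orthogonality and the previous paragraph yield

$$
\frac\gamma2(X_{ij}+X_{ji})\le\sum_{k\in W\setminus\{i,j\}}\big((X_{ki})_+|X_{kj}|+|X_{ki}|(X_{kj})_+\big).
$$

Sum this over all unordered pairs that have a positive entry. With $\pi=\sum_{i\ne j}(X_{ij})_+$, we get $\gamma\pi/2\le\delta\pi$. Thus $\pi=0$, which proves the first assertion.

Finally, if $X_{ij}<0$, then (4.1) gives $a_i\Lambda_{ij}=-\mu+O(\eta)$, and so $\Lambda_{ij}\le-\mu/2$. By symmetry of $\Lambda$, it also gives $a_j|\Lambda_{ij}|\le\mu+O(\eta)$. Hence $(a_j-a_i)|\Lambda_{ij}|\le O(\eta)$. ∎

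**Remark 1.** Let $B$ consist of the rows of $X$ outside $W$, so that $A^\top A=I-B^\top B$. Suppose the peaks differ pairwise by more than $C_0\eta(X)$, and order them decreasingly. Then $A$ is upper triangular. It is exactly the Cholesky factor of $I-B^\top B$. The elimination order is dictated by the peaks, however much fill it causes.

### 4.2 Global Minimizers

For large $r$, a bound on the objective controls the columns only on average. A few exceptional columns could cut a lattice into small pieces and stop the fill-in. To exclude them, we compare every feasible point with an M-frame built from it.

**Assumption 4.2.** $\Omega$ is the vertex set of a connected graph with adjacency matrix $T$, degrees at most $\Delta$, and graph distance $\operatorname{dist}$. The centers, now called *wells*, are pairwise nonadjacent. Moreover,

$$
H=\operatorname{diag}(V)-T,\qquad V=0\ \text{ on }W,\qquad V\ge\lambda>0\ \text{ outside }W .
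$$

On a regular graph, $H$ differs from the Laplacian plus $V$ by a multiple of the identity, which does not affect the solutions of (1.1). For $\mu\le2$ we put

$$
\nu=2-\mu,\qquad \epsilon=\frac\nu\lambda,\qquad \theta=12\Delta\epsilon,\qquad b_x=\frac{\nu}{2V_x}\quad(x\notin W).
$$

Call a matrix $C\in\mathbb R^{(\Omega\setminus W)\times W}$ *admissible* if

$$
\tfrac12b_xT_{xj}\le C_{xj}\le\tfrac32b_xT_{xj}\qquad\text{for all }x,j. \tag{4.3}
$$

Let $\mathcal S$ be the set of M-frames $Y$ whose rows outside $W$ form an admissible matrix and which satisfy

$$
m_{ij}=|Y_{ij}|+|Y_{ji}|\le\theta^{\operatorname{dist}(i,j)}\qquad(i\ne j). \tag{4.4}
$$

In this subsection, constants in $O(\cdot)$ depend only on $\Delta$, and $\lambda$ is large enough that $\Delta\sqrt\theta\le1/2$. Distinct wells are at distance at least two, and at most $\Delta^t$ sites are at distance $t$ from a given site. So every $Y\in\mathcal S$ satisfies

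$$
\max_i\sum_j\sqrt{m_{ij}}\le2\Delta^2\theta=O(\epsilon),\qquad \|Y-E\|_{\rm row}=O(\epsilon). \tag{4.5}
$$

The next lemma shows that the correction for each overlap can be divided between the two columns in any prescribed ratio.

**Lemma 4.1.** *Let $\mu<2$, let $C$ be admissible, and let $\omega_{ij}\ge0$ satisfy $\omega_{ij}+\omega_{ji}=1$ for $i\ne j$. Then there is $Y\in\mathcal S$ with rows $C$ outside $W$ and with $Y_{ij}=-\omega_{ij}m_{ij}$ for $i\ne j$.*

*Proof.* For a matrix $P$ indexed by sites, let $[P]$ be the largest row or column sum of $(|P_{xz}|\theta^{-\operatorname{dist}(x,z)})$. The triangle inequality gives $[PQ]\le[P][Q]$. By (4.3), $[C]\le1/16$.

Let $\mathcal K$ be the compact convex set of symmetric nonnegative $W\times W$ matrices $m$ with zero diagonal and $[m]\le1/16$. For $m\in\mathcal K$, let $Z$ have rows $C$ outside $W$, entries $Z_{ij}=-\omega_{ij}m_{ij}$ for $i\neq j$, and $Z_{jj}=0$. Then $Z^\top Z$ is entrywise nonnegative and $[Z^\top Z]\le1/64$. Define

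$$
y_j=\sqrt{1-(Z^\top Z)_{jj}}\ge\frac12,\qquad m'_{ij}=\frac{(Z^\top Z)_{ij}}{\omega_{ij}y_i+\omega_{ji}y_j}\quad(i\ne j),\qquad m'_{jj}=0 .
$$

The continuous map $m\mapsto m'$ sends $\mathcal K$ into itself, so it has a fixed point by Brouwer's theorem. At a fixed point, $Y=Z+E\operatorname{diag}(y)$ has orthonormal columns and belongs to $\mathcal S$. ∎

We can now prove the global error bound.

**Theorem 4.2.** *Suppose Assumption 4.2 holds. There is a constant $K$, depending only on $\Delta$, with the following properties.*

1. *Let $K/\lambda\le\mu<2$. For every $X\in\mathcal M$, after permuting its columns and changing their signs, there is $Y\in\mathcal S$ with*
$$
F(X)\ \ge\ F(Y)+\frac{\mu\nu}{32}\|X-Y\|_1. \tag{4.6}
$$
*In particular, every global minimizer lies in $\mathcal S$, up to the order and signs of its columns.*
2. *If $\mu\ge2$ and $\lambda\ge K/2$, then $E$ is the only global minimizer, up to the order and signs of its columns.*

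*Proof.* We divide the proof into four parts. Until the end of Part (4) we assume $K/\lambda\le\mu<2$, so that $\epsilon\le2/\lambda\le4/K$ is small.

**Part (1): the comparison point.** The rows and columns of $X$ have Euclidean norm at most one. So entries of modulus greater than $1/\sqrt2$ lie in distinct rows and columns. By permuting columns and changing signs, we can arrange that

$$
a_j\ge0,\qquad |X_{ij}|\le1/\sqrt2\quad(i,j\in W,\ i\ne j).
$$

For $x\notin W$, let $C_{xj}$ be the point of the interval (4.3) nearest to $X_{xj}$. Put $p_{ij}=(X_{ij})_-+(X_{ji})_-$ and $\omega_{ij}=(X_{ij})_-/p_{ij}$, with $\omega_{ij}=1/2$ if $p_{ij}=0$. Take $Y,Z,y,m$ from Lemma 4.1 and its proof.

Let $D=X-Y$, and let $D'$ be $D$ with the entries $D_{jj}$ replaced by zero. Define

$$
\alpha=\sum_{i\ne j}|D_{ij}|,\qquad \zeta=\sum_j|D_{jj}|,\qquad \beta=\sum_{x\notin W,\,j}|D_{xj}|,\qquad q=\sum_{x\notin W,\,j}D_{xj}^2 .
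$$

Thus $\|D\|_1=\alpha+\zeta+\beta$. Since $X$ and $Y$ have unit columns,

$$
(a_j+y_j)|D_{jj}|=\big|\,\|Z_j+D'_j\|_2^2-\|Z_j\|_2^2\,\big|\le\|D'_j\|_2^2+O(\epsilon)\|D'_j\|_1 .
$$

Here $a_j+y_j\ge1-O(\epsilon)$, and $|D_{ij}|\le1/\sqrt2+O(\epsilon)$ for distinct wells. For large $K$, summing over $j$ gives

$$
\zeta\le\tfrac34\alpha+2q+O(\epsilon)\beta. \tag{4.7}
$$

**Part (2): the off-diagonal entries at the wells.** For $i\ne j$,

$$
|D_{ij}|=(X_{ij})_++\omega_{ij}|p_{ij}-m_{ij}|,\qquad |X_{ij}|-|Y_{ij}|=(X_{ij})_++\omega_{ij}(p_{ij}-m_{ij}).
$$

Let $\sigma$ be the sum of $(m_{ij}-p_{ij})_+$ over unordered pairs. Then

$$
\sum_{i\ne j}\big(|X_{ij}|-|Y_{ij}|\big)=\alpha-2\sigma. \tag{4.8}
$$

The orthogonality relations for $X$ and $Y$ give

$$
(\omega_{ij}a_i+\omega_{ji}a_j)\,p_{ij}\ge\big((Z+D')^\top(Z+D')\big)_{ij},\qquad (\omega_{ij}y_i+\omega_{ji}y_j)\,m_{ij}=(Z^\top Z)_{ij}.
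$$

Put $G=Z^\top D'+D'^\top Z$. If $p_{ij}<m_{ij}$, we subtract these relations and use $y_i,y_j\ge1/2$ to obtain

$$
m_{ij}-p_{ij}\le2|G_{ij}|+2\big(|D_{ii}|+|D_{jj}|\big)m_{ij}+2\|D_i\|_1\|D_j\|_1 .
$$

The last term is too large to be summed over all pairs. However, the left side is also at most $m_{ij}$. So that term may be replaced by

$$
\min\{m_{ij},\,2\|D_i\|_1\|D_j\|_1\}\le\sqrt{m_{ij}}\,\big(\|D_i\|_1+\|D_j\|_1\big).
$$

Since $m_{ij}\le1$, we conclude that

$$
(m_{ij}-p_{ij})_+\le2|G_{ij}|+3\sqrt{m_{ij}}\,\big(\|D_i\|_1+\|D_j\|_1\big).
$$

Summing, and using (2.1) and (4.5), we get

$$
\sigma\le O(\epsilon)\|D\|_1. \tag{4.9}
$$

**Part (3): the smooth term.** The difference of the trace terms is $2\langle HY,D\rangle+\langle D,HD\rangle$. By (4.5), the entries of $HY$ are $O(\epsilon)$ in the rows of $W$, and equal $V_xC_{xj}-T_{xj}+O(\epsilon)$ in the other rows. For $x\notin W$ we claim that

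$$
2(V_xC_{xj}-T_{xj})D_{xj}+\mu\big(|X_{xj}|-C_{xj}\big)\ge\frac{\mu\nu}4|D_{xj}|. \tag{4.10}
$$

If $T_{xj}=0$, the left side equals $\mu|D_{xj}|$. If $T_{xj}=1$, it is at least $(2V_xC_{xj}-\nu)D_{xj}$. This equals $\nu|D_{xj}|/2$, because $C_{xj}=3b_x/2$ when $D_{xj}>0$ and $C_{xj}=b_x/2$ when $D_{xj}<0$. As $\mu,\nu\le2$, the claim follows.

The entries of $D$ in the rows of $W$ have modulus at most one, so their squares sum to at most $\alpha+\zeta$. The spectral norm of $T$ is at most $\Delta$, and $H$ vanishes on $W\times W$. For $\lambda\ge4\Delta$ this gives

$$
\langle D,HD\rangle\ge(\lambda-\Delta)q-2\Delta\sqrt{q(\alpha+\zeta)}\ge\frac\lambda2q-\frac{4\Delta^2}\lambda(\alpha+\zeta). \tag{4.11}
$$

**Part (4): conclusion.** Combining (4.8)–(4.11) yields

$$
F(X)-F(Y)\ge\mu(\alpha-\zeta)+\frac{\mu\nu}4\beta+\frac\lambda2q-O(1/\lambda)(\alpha+\zeta)-O(\nu/\lambda)\beta .
$$

Insert (4.7) and use $1/\lambda\le\mu/K$. For large $K$,

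$$
F(X)-F(Y)\ge\frac\mu8\alpha+\frac{\mu\nu}8\beta+q. \tag{4.12}
$$

By (4.7), $\|D\|_1\le2(\alpha+\beta+q)$. Since $\nu\le2$ and $\mu\nu\le1$, (4.6) follows.

For $\mu=2$ the same estimates hold with $\nu=\epsilon=0$, $C=0$, $m=0$ and $Y=E$. At a minimizer, (4.12) and (4.7) force $\alpha=q=\zeta=0$, so $X=E$. Every feasible point has $\|X\|_1\ge r=\|E\|_1$, so the conclusion persists for $\mu>2$. ∎

**Corollary 4.1.** *Under the conditions of Theorem 4.2(1), every global minimizer satisfies $|X_{xj}|\le\theta^{\operatorname{dist}(x,j)}$ for all $x$ and $j$, after its columns are reordered.*

*Proof.* This follows from (4.3) and (4.4). ∎

## 5 Lower Bounds on Lattices

In this section $\Omega$ is a discrete torus of dimension $d\ge2$ with nearest-neighbor edges, so $\Delta=2d$. Columns are ordered and signed as in Theorem 4.2.

### 5.1 CM Problem with Dense Solutions

Let $\Omega=(\mathbb Z/6N\mathbb Z)^d$, with coordinate directions $e_1,\dots,e_d$. Call a site *even* if all its coordinates are even. Define

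$$
U=\{x\text{ even}:\ x_1\equiv0\text{ or }x_2\equiv0\pmod 6\},\qquad J=\{x\text{ even}:\ x_1\equiv x_2\equiv2\pmod 6\}.
$$

Let $W=U\cup J$, and take the periodic potential

$$
V_x=\begin{cases}0,&x\in W,\\ \lambda,&x\in J+e_1,\\ \lambda^3,&\text{otherwise.}\end{cases} \tag{5.1}
$$

Then $|J|=r/6$, and $r/n=2^{1-d}/3$ does not depend on $N$. Each site of $J+e_1$ is adjacent to exactly one well, which belongs to $J$. Its role is to lower the peak of that well.

**Theorem 5.1.** *Let $d\ge2$ and $0<\mu<2$. There is $\lambda_0=\lambda_0(d,\mu)$ such that, for all $\lambda\ge\lambda_0$ and all $N\ge1$, every global minimizer $X$ for the potential (5.1) has the following properties.*

1. *For all distinct $i,j\in J$,*
$$
\lambda^{-18\operatorname{dist}(i,j)}\ \le\ |X_{ij}|+|X_{ji}|\ \le\ \lambda^{-\operatorname{dist}(i,j)/2}. \tag{5.2}
$$
2. *$\operatorname{nnz}(X)\ge r^2/72$, and at least $r/12$ columns have at least $r/24$ nonzero entries each.*
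3. *Every multiplier satisfies $\Lambda_{ij}\le-\mu/2$ for all distinct $i,j\in J$.*

*Except for the upper bound in (5.2), these conclusions hold for every stationary point with $\|X-Y\|_{\rm row}\le\lambda^{-4}$ for some $Y\in\mathcal S$.*

*Proof.* By Theorem 4.2, global minimizers lie in $\mathcal S$. The upper bound follows from (4.4), since $\theta\le\lambda^{-1/2}$ for large $\lambda$. It remains to treat a stationary point $X$ and a matrix $Y$ as in the last sentence. Constants in $O(\cdot)$ now depend only on $d$.

A site adjacent to two wells has potential $\lambda^3$, so the entries of $Y$ in its row are $O(\lambda^{-3})$. Let $m$ be the matrix of Definition 3.1 for $Y$. Summing (3.1) over $j\ne i$ gives

$$
\tfrac12\|m\|_{\rm row}\le O(\lambda^{-6})+\|m\|_{\rm row}^2 .
$$

By (4.5), $\|m\|_{\rm row}\le1/4$, and therefore $\|m\|_{\rm row}=O(\lambda^{-6})$. For distinct wells, only their common neighbors contribute to $(HY)_{ij}$. It follows that $\eta(X)=O(\lambda^{-3})$.

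All neighbors of a well $u\in U$ have potential $\lambda^3$. For $j\in J$, column $Y_j$ has an entry at least $\nu/(4\lambda)$ at the site $j+e_1$. As the columns of $Y$ are unit vectors, the peaks of $X$ satisfy

$$
a_u\ge1-O(\lambda^{-4}),\qquad a_j\le1-\frac{\nu^2}{32\lambda^2}+\lambda^{-4}. \tag{5.3}
$$

Assumption 4.1 holds with $\Phi=E$, $\gamma=1$ and $L=2d$. Also $\|X-E\|_{\rm row}=O(1/\lambda)$. So Theorem 4.1 applies for large $\lambda$, with constants independent of $\lambda$ and $N$, and $X$ is an M-frame. By (5.3), $a_u>a_j+C_0\eta(X)$ for large $\lambda$. Theorem 4.1(2) gives

$$
X_{ju}=0\qquad(j\in J,\ u\in U). \tag{5.4}
$$

Fix distinct $i,j\in J$. Walk from $i$ to $i-2e_1$ and then to $i-2e_1-2e_2$. Continue to $j-2e_1-2e_2$ in steps of length two, correcting one coordinate after another. Finish with $j-2e_1$ and $j$. This walk has $\operatorname{dist}(i,j)/2+4$ steps, and its interior lies in $U$. Remove loops to obtain a path.

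Two consecutive wells on this path have a common neighbor, at which both columns of $X$ are at least $\nu/(4\lambda^3)-\lambda^{-4}\ge\nu/(8\lambda^3)$. By (3.2), each factor in Lemma 3.1 is at least $\nu^2/(256\lambda^6)\ge\lambda^{-7}$. The lemma applies by (5.4). Since $\operatorname{dist}(i,j)\ge2$, it gives

$$
|X_{ij}|+|X_{ji}|\ge\lambda^{-7(\operatorname{dist}(i,j)/2+4)}\ge\lambda^{-18\operatorname{dist}(i,j)} .
$$

This proves the first assertion. The third then follows from Theorem 4.1(2) and the symmetry of $\Lambda$.

Counting the peaks, any $t$ columns indexed by $J$ contain at least $t(t+1)/2$ nonzeros. Taking $t=r/6$ gives $\operatorname{nnz}(X)\ge r^2/72$. If $t$ of these columns have fewer than $r/24$ nonzeros each, then $t<r/12$. This proves the second assertion. ∎

**Remark 2.** By (5.2) and Corollary 4.1, for $0<\tau\le1/2$ a global minimizer has

$$
\Theta\big(r\min\{r,\ \log^d(1/\tau)\}\big)
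$$

entries of modulus at least $\tau$, with constants depending only on $d$ and $\lambda$. Thresholding therefore gives a sparse approximation, but the number of entries needed per column grows without bound as the accuracy and the system size increase.

**Remark 3.** The example is stable under perturbation. For symmetric $H'$ and $X,Y\in\mathcal M$,

$$
|\operatorname{tr}(X^\top H'X)-\operatorname{tr}(Y^\top H'Y)|=|\langle H'(X+Y),X-Y\rangle|\le2\|H'\|_2\|X-Y\|_1 .
$$

By (4.6), the minimizers for $H+H'$ stay in $\mathcal S$ if $\|H'\|_2<\mu\nu/64$. For an M-frame, the proof of Theorem 4.1(2) uses $H$ only through the rows of $HX$ indexed by $W$, whose entries change by at most $\|H'\|_2$. So, for large $\lambda$, the conclusions of Theorem 5.1 on global minimizers hold whenever $\|H'\|_2\le\lambda^{-3}$.

### 5.2 CM Problem with Identical Wells

The potential (5.1) forces a bad elimination order. Next we show that no order can keep the supports bounded. Let $\Omega=(\mathbb Z/2N\mathbb Z)^d$ with $N\ge2$. Let $W$ be the set of even sites, so that $r=N^d$. Put $V=0$ on $W$ and $V=\lambda$ elsewhere, where $\lambda>K/2$. For $\mu\ge2$, the minimizer has exactly $r$ nonzeros by Theorem 4.2(2).

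**Theorem 5.2.** *Let $K/\lambda\le\mu<2$. There is $c=c(d)>0$ such that the following statements hold.*

1. *For every global minimizer $X$ and every integer $1\le s\le N^{d-1}/(28d)$, at least $c\,r\,s^{-1/(d-1)}$ columns have more than $s$ nonzeros. Moreover,*
$$
\operatorname{nnz}(X)\ge c\,r\log r\quad(d=2),\qquad \operatorname{nnz}(X)\ge c\,r^{2-2/d}\quad(d\ge3).
$$
2. *If $F$ is minimized only over feasible matrices of the form $X_{xj}=\psi(x-j)$, then every minimizing $\psi$ has more than $N^{d-1}/(28d)$ nonzeros.*
3. *For each integer $s\ge1$ there is $g>0$, independent of $N$, such that for large $N$ every $X\in\mathcal M$ with at most $s$ nonzeros per column satisfies $F(X)\ge F^*+gr$.*

*Proof.* Given $s$, let $\ell$ be the least integer with $\ell^{d-1}\ge28ds$. If $\ell\le N$, the lattice of wells contains at least $(N/(2\ell))^d$ disjoint cubes with $\ell^d$ wells each.

(1). We have $X\in\mathcal S$. Neighboring wells in a cube share a site, so they are adjacent in the fill digraph by (4.3) and (3.2). By Corollary 3.1, each cube contains at least $\ell^{d-1}/(4d)$ vertices of in-degree at least $s$. Their columns have more than $s$ nonzeros, counting the peak. This gives at least $r/(2^{d+2}d\ell)$ such columns, which is the first claim. Summing over $s$, and adding the $r$ peaks, gives the bounds on $\operatorname{nnz}(X)$.

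(2). For matrices of this form, the normalization in Part (1) of the proof of Theorem 4.2 is achieved by translating $\psi$ by a well and changing its sign. Then $C$ and $\omega$ are invariant under translations by $W$. Apply Brouwer's theorem in Lemma 4.1 to the invariant elements of $\mathcal K$. The resulting $Y$ again consists of translates of one function.

By (4.6), a minimizer of the restricted problem lies in $\mathcal S$, so the argument in (1) applies to it. All its columns have the same number of nonzeros. Take $s=\lfloor N^{d-1}/(28d)\rfloor$; if this is zero, there is nothing to prove.

(3). Take $Y\in\mathcal S$ from (4.6). Put $\tau_0=\nu^2/(32\lambda^2)$ and $\tau_{t+1}=\tau_t^2/2$. Fix a cube $Q$. There are fewer than $\ell^{2d}$ numbers $|Y_{ij}|$ with distinct $i,j\in Q$. So, for some $t<\ell^{2d}$, none of them lies in $[\tau_{t+1},\tau_t)$.

Draw an arc $i\to j$ in $Q$ when $|Y_{ij}|\ge\tau_t$. By (3.2) and the choice of $t$, this digraph is closed. By (4.3) and (3.2), grid neighbors are adjacent in it. Corollary 3.1 gives a column of $Y$, indexed by $Q$, with $s+1$ entries of modulus at least $\tau_t$. The matrix $X$ vanishes at one of them. Summing over the cubes gives

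$$
\|X-Y\|_1\ge(2\ell)^{-d}\,\tau_{\ell^{2d}}\,r .
$$

Now use (4.6) and $F(Y)\ge F^*$. ∎

The orders in Theorem 5.2(1) are those of the Cholesky factor of a grid under nested dissection; see [8, 10] for $d=2$. Theorem 5.2(2) concerns the discrete one-band form of the compressed Wannier modes of [4]. In one dimension the wells form a cycle, which has a balanced separator with two vertices. Our bounds then give nothing, in agreement with the sparse solutions seen in one-dimensional experiments.

### 5.3 Sparse PCA and the ManPQN Method

We close with two consequences for the problems and the algorithm of [17].

**Corollary 5.1.** *For every $\mu\in(0,2)$ there are arbitrarily large covariance matrices, with bounded norm and five nonzeros per row, for which every global solution of sparse PCA with $r=n/6$ has at least $nr/432$ nonzero loadings.*

*Proof.* Take $d=2$ in Theorem 5.1 and use the positive semidefinite matrix $(\lambda^3+4)I-H$. ∎

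**Corollary 5.2.** *Apply ManPQN to the problem of Theorem 5.1. Every accumulation point $X$ with $F(X)\le F^*+\mu\nu\lambda^{-4}/32$ satisfies assertions (2) and (3) of that theorem.*

*Proof.* Accumulation points of ManPQN are stationary [17, Theorem 4.1]. By (4.6), $\|X-Y\|_{\rm row}\le\|X-Y\|_1\le\lambda^{-4}$ for some $Y\in\mathcal S$. ∎

At a stationary point, the multipliers of the ManPQN subproblem are the matrices $\Lambda/2$ with $\Lambda$ as in (2.2). At the points of Corollary 5.2, every solution of the inner semismooth equation thus has $\Omega(r^2)$ entries of modulus at least $\mu/4$. Unlike the entries of $X$, these do not decay with distance.

## 6 Conclusion and Future Work

We have shown that the $\ell_1$ penalty over the Stiefel manifold need not produce a bounded number of nonzeros per column, even for periodic nearest-neighbor Schrödinger operators. When two modes overlap weakly, a solution restores orthogonality by placing a small negative entry at one of their centers. These entries create further overlaps, as in Cholesky factorization. For deep wells we proved this for all global minimizers, uniformly in the size of the problem. The supports are unbounded already for identical wells, and a small periodic difference between the peaks makes the solution dense.

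Several cases are not covered. Our results concern the discrete problem. Theorem 4.1 applies on any mesh, but its constants depend on the mesh, so it does not settle the continuous problem. The global results require deep wells and $\mu\ge K/\lambda$, and they leave the free-electron operator open. It would also be useful to find an inner solver for ManPQN that exploits the decay of $X$ without forming the dense multiplier.
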